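# From One Ball to Many Convex Sets: A Sharp Plank Theorem for Randomized Smoothing at a Fixed Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2021) bound the radius certified by randomized smoothing by enclosing enough of the noise in one Euclidean ball. Decision regions, however, are often unions of many convex cells, which may be thin, unbounded or far apart. We find the optimal bound for such covers. Fix a score $g\in(1/2,1)$, and let $s(K)$ be the largest standard deviation of an isotropic Gaussian, with any center, that gives $K$ mass at least $g$. If convex sets $K_j\subset\mathbb R^d$ together hold mass at least $2g-1$ of an arbitrary noise, its $l_2$ certified radius at score $g$ is at most a constant times
$$\sum_j s(K_j)+\Big(\log(2d)\sum_j s(K_j)^2\Big)^{1/2}.$$
The constant depends only on $g$. Continuous origin-symmetric noise attains this order for every dimension and every finite list of sizes. Consequently, on regions with $k$ convex cells, the largest gain of any noise over the best-placed Gaussian at the same score is $\Theta_g(k+\sqrt{k\log 2d})$. These results extend to $l_p$ for each fixed $2<p<\infty$. The main tool is a small-ball inequality for densities with bounded Fisher information.

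## 1 INTRODUCTION

Randomized smoothing predicts the class that a base classifier returns most often on noisy copies of the input. Suppose this class has probability at least $g>1/2$, which we call the score. The prediction then survives all perturbations up to a radius $r_q(g)$ that depends only on $g$ and the noise $q$.

For continuous origin-symmetric noise, Wu et al. (2021) proved that this radius is below $5R/\sqrt d$, unless the relevant score is extremely close to one. Here $R$ is either a quantile of the noise norm or a data-dependent *dominating radius*. In both cases, a Euclidean ball of radius $R$ holds enough of the noise.

Accuracy imposes a different constraint: the noise has to stay in the decision region. For a nearest-neighbor rule, a decision tree or a ReLU network, this region is a union of convex cells, and an enclosing ball may say nothing about it. Nor can the cells be treated one at a time. A cell with mass below $g-1/2$ is not constrained by the certificate at all, and can even be a single point.

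In this paper we determine how the sizes of many cells combine. Our contributions are:

- We bound the $l_2$ certified radius of any noise in terms of any convex cover, with no symmetry or continuity assumption.
- We construct noises showing that, at each fixed score, the bound is optimal up to a constant for every dimension and every finite list of cell sizes.
- We deduce the largest gain over Gaussian noise at the same score on regions with $k$ cells, and extend the results to $l_p$ for fixed $2<p<\infty$.

**Result Summary.** Write $L=\log(2d)$. If the $K_j$ are convex and $q(\bigcup_jK_j)\ge2g-1$, then
$$r_q(g)\le C_g\Big(\sum_js(K_j)+\sqrt{L\sum_js(K_j)^2}\Big).$$
Parallel slabs attain the first term, and cubes in orthogonal blocks of coordinates account for the second. For $k$ cells of equal size, the dominant term changes at $k\approx\log d$.

The proof first replaces $q$ by a density with bounded Fisher information that keeps constant mass on the cover. It then bounds the mass of each cell. For norm balls, this second step says that a smooth positive density with Fisher information matrix at most $I$ satisfies
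$$\mathbb P\big(\|Z-z_0\|\le\varepsilon\,\mathbb E\|G\|\big)\le C(\varepsilon+\varepsilon^2L)$$
for every norm and every center $z_0$, where $G$ is standard Gaussian.

## 2 RELATED WORK

Cohen et al. (2019) computed the Gaussian certificate. Kumar et al. (2020), Blum et al. (2020) and Yang et al. (2020) established the curse of dimensionality for $p>2$. Yang et al. also found optimal noise shapes for scores near $1/2$ when the volumes of the level sets are prescribed. Wu et al. (2021) measure the noise by an enclosing ball. In differential privacy, Gaussian noise is known to be nearly optimal for $l_p$ error with $p\ge2$ (Nikolov and Tang, 2023), and asymptotically optimal for squared error in a high-privacy regime (Wei et al., 2026). These results do not give a bound in terms of the cells of a general convex cover.

Our theorem is modeled on the plank theorem of Bang (1951) and its extension by Kadets (2005): if convex bodies cover a ball, their inradii sum to at least its radius. Here the object to be covered is a fraction of an unknown measure, and a second, dimension-dependent term appears.

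The closest analytic results compare norms of log-concave and Gaussian vectors. See Eldan and Lehec (2014), Bizeul and Klartag (2025), Paouris and Pathak (2026), and the preprint arXiv:2612.43060. A factor $\sqrt{\log d}$ already occurs in this line of work, and the case of one convex set of constant mass is close to it. To handle unions we need the sharp dependence on a *small* mass, for densities that need not be log-concave. Under log-concavity, small-ball probabilities relative to the vector's own mean norm are at most linear (Latała, 1999).

Several ingredients are borrowed. Averaging independent copies to make random matrices well conditioned is in the spirit of Eldan et al. (2020), and we use the method of Ahlswede and Winter (2002) for it. Pairing the Hessians of two convex functions in a Gaussian covariance formula goes back to Hu (1997). The squared-cosine density is familiar from the work on spherical cubes (Kindler et al., 2008).

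## 3 PRELIMINARIES

Throughout, $g\in(1/2,1)$ is fixed and $|\cdot|$ is the Euclidean norm. The vector $G$ is standard Gaussian, independent of other variables unless stated otherwise. Constants $c,C$ are absolute, and $c_g,C_g$ depend only on $g$. All sets and functions are Borel. A noise is any probability measure $q$ on $\mathbb R^d$, and $q_\delta$ is its translate by $\delta$. Following Wu et al., $\mathcal Q_{\rm cs}$ denotes the continuous origin-symmetric noises.

**Definition 1.** The *certified radius* $r_q(g)$ is the supremum of all $r$ such that, for every $|\delta|\le r$ and every $h:\mathbb R^d\to[0,1]$,
$$\int h\,dq\ge g\quad\Longrightarrow\quad\int h\,dq_\delta>\tfrac12 .$$

This is the best certificate that uses only the score. The implication holds in particular when $\mathrm{TV}(q,q_\delta)<g-1/2$.

**Definition 2.** The *Gaussian scale* of a set $A$ is
$$s(A)=\sup\{\sigma>0:\ \mathbb P(a+\sigma G\in A)\ge g\text{ for some }a\},\qquad\sup\emptyset=0.$$

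The noise $\mathcal N(a,\Sigma)$ certifies radius $\Phi^{-1}(g)\sqrt{\lambda_{\min}(\Sigma)}$. It is also a mixture of isotropic Gaussians of variance $\lambda_{\min}(\Sigma)$. Hence $\Phi^{-1}(g)s(A)$ is the best radius at score $g$ among all Gaussians that give $A$ mass at least $g$.

**Definition 3.** The *Fisher information matrix* of a density $\nu$ with $\sqrt\nu\in H^1$ is $J(\nu)=4\int\nabla\sqrt\nu\,(\nabla\sqrt\nu)^T$.

We use the following standard facts.

- **(F1)** By Cauchy–Schwarz, $J$ is convex under mixtures, the bound $J\preceq I$ passes to marginals on subspaces, and $\mathrm{TV}(\nu,\nu_\delta)\le\frac12\sqrt{\delta^TJ(\nu)\delta}$.
- **(F2)** For $u\in H^1$, the Sobolev inequalities give $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ on $\mathbb R$ and $\|u\|_6\le\|\nabla u\|_2$ on $\mathbb R^3$.
- **(F3)** If $\xi$ has a smooth positive density $\varphi$ relative to the standard Gaussian measure, then
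$$\tfrac12|\mathbb E\xi|^2\le\mathbb E\log\varphi(\xi)\le\tfrac12\mathbb E|\nabla\log\varphi(\xi)|^2.$$
The first bound follows from the variational formula for relative entropy. The second is the logarithmic Sobolev inequality (Gross, 1975).

The proof of Proposition 5 is in the appendix. All other proofs follow their statements.

## 4 REGULARIZING THE NOISE

A certifying noise can have atoms and oscillate at every scale. We show that it can be exchanged for a regular one. Write $\mathrm{ov}(\mu,\mu')=\int\min(d\mu,d\mu')$, and put
$$\omega=\min\{1-g,\ (2g-1)/4\},\qquad\eta=\omega^2/16 .$$

**Proposition 1.** *Let $\mu\le q$ be a measure of mass $\alpha=2g-1$, and let $|\delta|<r_q(g)$. Then $\mathrm{ov}(\mu,q_\delta)+\mathrm{ov}(\mu_\delta,q)\ge\omega$.*

*Proof.* Take densities relative to $q+q_\delta$. The sets $S=\{\mu>q_\delta\}$ and $T=\{\mu_\delta>q\}$ are disjoint, because $\mu\le q$ and $\mu_\delta\le q_\delta$. The two overlaps are
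$$w_1=q_\delta(S)+\mu(S^c),\qquad w_2=q(T)+\mu_\delta(T^c).$$
We may assume $w=w_1+w_2<1-g$. Set $t=(g+w-\alpha)/(1-\alpha)\in(0,1)$ and $h=(1-t)1_S+t1_{T^c}$. Then
$$\int h\,dq\ge(1-t)(\alpha-w_1)+t(1-w_2)\ge g,$$
$$\int h\,dq_\delta\le(1-t)w_1+t(1-\alpha+w_2)\le1-g+2w.$$
The last quantity must exceed $1/2$, so $w>(2g-1)/4$. □

**Proposition 2.** *Let $q(A)\ge2g-1$ and $0<r<r_q(g)$. There is a smooth positive density $\nu$ with*
$$\nu(A)\ge\eta,\qquad J(\nu)\preceq\frac3{\eta r^2}I .$$

*Proof.* Let $\mu$ be the multiple of $q|_A$ with mass $2g-1$. Let $\varphi$ and $\psi$ be the square roots of the densities of the absolutely continuous parts of $\mu$ and $q$. Both have $L^2$ norm at most one, and $\varphi$ vanishes outside $A$.

Let $D$ be a Lebesgue-null set carrying the singular part of $q$. By Fubini, $q(D\pm\delta)=0$ for almost every $\delta$. For these $\delta$, the set $D\cup(D+\delta)$ contributes nothing to either overlap. Since $\min(a,b)\le\sqrt{ab}$, Proposition 1 gives
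$$\langle\varphi,\psi(\cdot-\delta)\rangle+\langle\varphi,\psi(\cdot+\delta)\rangle\ge\omega\quad\text{for almost every }|\delta|<r.\tag1$$

Let $\mathcal B=\operatorname{conv}\{\delta\delta^T:|\delta|\le1\}$, and fix a positive definite $B\in\mathcal B$. Draw $\Delta\sim\mathcal N(0,\Sigma)$ with $\Sigma=r^2B/2$. Markov's inequality gives $\mathbb P(|\Delta|<r)\ge1/2$.

Define $v=\mathbb E\,\psi(\cdot-\Delta)$. Averaging (1) yields $\langle\varphi,v\rangle\ge\omega/4$. Thus $v$ is smooth and positive, and
$$\eta\le\int_Av^2\le\int v^2\le1 .$$
By Plancherel, $\int\nabla v^T\Sigma\nabla v\le\sup_{t\ge0}te^{-t}=1/e$. Therefore $\nu_B=v^2/\int v^2$ satisfies
$$\nu_B(A)\ge\eta,\qquad\operatorname{tr}(BJ(\nu_B))\le\frac8{e\eta r^2}.$$

Let $\mathcal J$ be the convex hull of the matrices $J(\nu_B)$. We have $\inf_{J\in\mathcal J}\operatorname{tr}(BJ)\le8/(e\eta r^2)$ for every $B\in\mathcal B$. For singular $B$, this follows by using $(1-\epsilon)B+\epsilon I/d\succeq(1-\epsilon)B$ and letting $\epsilon\to0$.

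Since $\mathcal B$ is compact and $8/e<3$, the minimax theorem provides one $J\in\mathcal J$ with $\operatorname{tr}(BJ)\le3/(\eta r^2)$ for all $B\in\mathcal B$. By (F1), the corresponding finite mixture of the $\nu_B$ has the required properties. □

## 5 BOUNDING THE $l_2$ RADIUS

In Propositions 3 and 4, $\nu$ is a smooth positive density with $J(\nu)\preceq I$, and $K$ is a compact convex set with $m=\nu(K)>0$. We show that $K$ has size about $\sqrt m$ or more in all but a few directions.

**Proposition 3.** *The set $K$ contains a segment of length $2m$ in every direction. There is a subspace $V$ with $\dim V\le2$ such that $K$ contains a segment of length $\sqrt m$ in every direction orthogonal to $V$.*

*Proof.* By (F1) and (F2), every one-dimensional marginal density is at most $1/2$. So $K$ has width at least $2m$ in every direction, and $K-K$ contains the ball of radius $2m$. This proves the first claim.

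For the second, we may assume $d\ge3$. By (F1) and (F2), every three-dimensional marginal has $L^3$ norm at most one. Hölder's inequality then shows that every three-dimensional projection of $K$ has volume at least $m^{3/2}$.

Choose $\xi_1,\xi_2,\xi_3$ successively in the polar body $(K-K)^\circ$, each at the largest possible distance from the span of its predecessors. Call the distances $b_1\ge b_2\ge b_3>0$. The projection of $K$ onto their span lies in a parallelepiped of volume $1/(b_1b_2b_3)$. Hence $b_3\le m^{-1/2}$.

Put $V=\operatorname{span}(\xi_1,\xi_2)$. If $z\perp V$ and $|z|\le\sqrt m$, then $\langle\xi,z\rangle\le b_3|z|\le1$ for all $\xi\in(K-K)^\circ$. Thus $z\in K-K$. □

**Proposition 4.** *Let $X$ have law $\nu$ conditioned on $K$, and let $Y=X+\tau G$ with $\tau=\sqrt m/2$. Then $M=\mathbb E\operatorname{Cov}(X/\tau\mid Y)$ has at most $8\log(e/m)$ eigenvalues below $1/2$.*

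*Proof.* We have $M=\mathbb E\operatorname{Cov}(G\mid Y)=I-\operatorname{Cov}(\mathbb E[G\mid Y])$. Let $P$ project onto the eigenspaces in question, let $n$ be its rank, and put $\xi=PG$. Write $\mathcal I$ for mutual information. Applying the first bound in (F3) conditionally on $Y$ gives
$$\mathcal I(\xi;Y)\ge\tfrac12\operatorname{tr}(P(I-M))\ge n/4 .$$

Now let $Z\sim\nu$ and $Y'=Z+\tau G$. Given $Z+\tau\xi=y$, the density of $\xi$ relative to the Gaussian measure is proportional to $\nu(y-\tau\xi)$. Data processing and the second bound in (F3) give
$$\mathcal I(\xi;Y')\le\mathcal I(\xi;Z+\tau\xi)\le\tfrac{\tau^2}2\operatorname{tr}(PJ(\nu))\le mn/8 .$$

The bit $\chi=1_K(Z)$ has entropy at most $m\log(e/m)$. Given $\chi=1$, the pair $(\xi,Y')$ has the law of $(\xi,Y)$. By the chain rule,
$$mn/4\le\mathcal I(\xi;Y'\mid\chi)\le mn/8+m\log(e/m).$$
Rearranging proves the claim. □

The next proposition turns uncertainty under Gaussian observation into a bound on a Gaussian average. It does not require log-concavity or symmetry.

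**Proposition 5.** *Let $N:\mathbb R^d\to[0,\infty)$ be convex and positively homogeneous. Let $X$ be a bounded random vector with $N(X-\mathbb EX)\le b$. Let $(e_i)$ be an orthonormal family with orthogonal complement $W$, and put $\beta=\sum_i\max\{N(e_i),N(-e_i)\}$. If $M=\mathbb E\operatorname{Cov}(X\mid X+G)$ satisfies $u^TMu\ge|u|^2/2$ for all $u\in W$, then*
$$\mathbb EN(G)\le C(b\sqrt L+\beta).$$

**Theorem 1 (Small-ball inequality).** *Let $\nu$ be a smooth positive density with $J(\nu)\preceq I$. Every convex set $K$ satisfies*
$$\nu(K)\le C_g\big(s(K)+L\,s(K)^2\big).\tag2$$
*For every norm, every $z_0$ and every $\varepsilon>0$,*
$$\nu\{z:\|z-z_0\|\le\varepsilon\,\mathbb E\|G\|\}\le C(\varepsilon+L\varepsilon^2).$$

*Proof.* Boundaries of convex sets are Lebesgue-null, and $s$ is monotone. By exhaustion we may therefore assume that $K$ is compact, with $m=\nu(K)>0$.

Take $V,X,\tau,M$ from Propositions 3 and 4, and put $n_0=8\log(e/m)$. Let $E$ be the span of $V$ and the eigenvectors of $M$ with eigenvalue below $1/2$. Extend an orthonormal basis of $V$ to an orthonormal basis $(e_i)$ of $E$. At most $n_0$ vectors are added.

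For each $i$, Proposition 3 gives a segment in $K$ with direction $e_i$, midpoint $a_i$ and length $l_i$. We choose lengths and weights as follows:
$$(l_i,\lambda_i)=\begin{cases}(2m,\ 1/8),&e_i\in V,\\(\sqrt m,\ 1/(4n_0)),&e_i\perp V.\end{cases}$$
Let $\lambda_0=1-\sum_i\lambda_i\ge1/2$ and $a=\lambda_0\mathbb EX+\sum_i\lambda_ia_i$.

By convexity, $K-a$ contains $\lambda_0(K-\mathbb EX)$ and the points $\pm\lambda_il_ie_i/2$. Since $\mathbb EX$ is interior to $K$, the gauge $N$ of $K-a$ is finite. Moreover,
$$N(X-\mathbb EX)\le2,\qquad\beta\le\frac{16}m+\frac{8n_0^2}{\sqrt m}\le\frac Cm .$$
Proposition 5, applied to $X/\tau$ with $b=4/\sqrt m$, gives
$$\mathbb EN(G)\le C\Big(\frac1m+\sqrt{\frac Lm}\Big).\tag3$$

Markov's inequality gives $\mathbb P(a+\sigma G\notin K)\le\sigma\,\mathbb EN(G)$. Hence $s(K)\,\mathbb EN(G)\ge1-g$. Combining this with (3) and solving for $m$ proves (2).

If $K$ is a norm ball of radius $\varepsilon\mathbb E\|G\|$, then $N(z)\ge\|z\|/(2\varepsilon\mathbb E\|G\|)$. So $\mathbb EN(G)\ge1/(2\varepsilon)$, and (3) gives the second claim. □

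**Theorem 2 (Plank theorem).** *Let $q$ be any noise and let $K_1,K_2,\dots$ be finitely or countably many convex sets with $q(\bigcup_jK_j)\ge2g-1$. Then*
$$r_q(g)\le C_g\Big(\sum_js(K_j)+\sqrt{L\sum_js(K_j)^2}\Big).\tag4$$

*Proof.* Let $0<r<r_q(g)$, take $\nu$ from Proposition 2, and put $\rho=r\sqrt{\eta/3}$. After dividing all coordinates by $\rho$, Theorem 1 applies. It gives
$$\eta\le\sum_j\nu(K_j)\le C_g\Big(\frac1\rho\sum_js(K_j)+\frac L{\rho^2}\sum_js(K_j)^2\Big).$$
One of the two terms on the right is at least $\eta/2$, which proves (4). □

**Discussion of the Euclidean Case.** Both balls used by Wu et al. satisfy the mass assumption. This is immediate for the quantile ball. Outside the dominating ball the predicted class has conditional probability at most $1/2$, so the mass $u$ of the ball satisfies $g\le u+(1-u)/2$.

For balls the logarithm can be dropped. When $d\ge3$, Hardy's inequality bounds the $\nu$-mass of a ball of radius $R$ by $R^2\operatorname{tr}J(\nu)/(d-2)^2$. For a cover by balls of radii $R_j$, Proposition 2 then gives $r_q(g)\le C_g(\sum_jR_j^2/d)^{1/2}$. One ball recovers the order $R/\sqrt d$ at a fixed score. For general cells, as we show next, neither term of (4) can be reduced.

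## 6 MATCHING LOWER BOUNDS

**Proposition 6.** *Let $I_1,\dots,I_n$ be disjoint nonempty sets of coordinates, let $t_j>0$, and put*
$$Q_j=\{z:|z_i|\le t_j\text{ for all }i\in I_j\},\qquad T^2=\sum_jt_j^2.$$

*(a) Some $q\in\mathcal Q_{\rm cs}$ has $q(\bigcup_jQ_j)=1$ and $r_q(g)\ge(g-\frac12)T/2$.*

*(b) There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$, $n\le\sqrt d$ and $|I_j|=\lfloor\sqrt d\rfloor$. If $\mathbb P(a+\sigma G\in Q_j)\ge1/(2n)$, then $\sigma\le3t_j/\sqrt L$.*

*Proof.* (a) Let $q_j$ have independent coordinates. Those in $I_j$ have density $t_j^{-1}\cos^2(\pi z/(2t_j))$ on $[-t_j,t_j]$, whose Fisher information is $\pi^2/t_j^2$. The others are $\mathcal N(0,T^2)$. The mixture $q=\sum_j(t_j^2/T^2)q_j$ satisfies $J(q)\preceq(\pi^2+1)I/T^2$. By (F1), $\mathrm{TV}(q,q_\delta)\le2|\delta|/T$.

(b) We have
$$\mathbb P(a+\sigma G\in Q_j)\le\big(1-2\Phi(-t_j/\sigma)\big)^{|I_j|}.\tag5$$
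Hence $2|I_j|\Phi(-t_j/\sigma)\le\log(2n)$, and so $\Phi(-t_j/\sigma)\le d^{-1/4}$ for large $d$. Since $\Phi(-x)\ge e^{-x^2}$ for large $x$, this gives $t_j/\sigma\ge\sqrt L/3$. □

**Theorem 3 (Sharpness).** *For every $d$ and all $s_1\ge\dots\ge s_k>0$, there are convex sets $K_j$ with $s(K_j)\le s_j$ and a noise $q\in\mathcal Q_{\rm cs}$ with $q(\bigcup_jK_j)=1$ such that*
$$r_q(g)\ge c_g\Big(\sum_js_j+\sqrt{L\sum_js_j^2}\Big).$$

*Proof.* Put $S=\sum_js_j$. A slab of width $w$ has Gaussian mass at most $w/(\sigma\sqrt{2\pi})$, so its scale is at most $w$. Tile $\{|z_1|\le S/2\}$ with slabs of widths $s_j$. Proposition 6(a), with a single block $\{1\}$, gives radius at least $c_gS$. This suffices when $d$ is bounded.

For large $d$, take $n=\min(k,\lceil L\rceil)$ blocks of size $\lfloor\sqrt d\rfloor$ and $t_j=s_j\sqrt L/3$. Put $K_j=Q_j$ for $j\le n$ and $K_j=\{0\}$ otherwise. Proposition 6 gives $s(K_j)\le s_j$ and radius at least $c_g(L\sum_{j\le n}s_j^2)^{1/2}$.

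If $k>n$, the omitted sizes satisfy $L\sum_{j>n}s_j^2\le Ls_nS\le S^2$. The better of the two constructions therefore proves the theorem. □

We now compare arbitrary noise with Gaussian noise on the same decision region. Define
$$\mathrm{Gain}_g(k,d)=\sup\frac{r_q(g)}{\Phi^{-1}(g)\,s(A)}.$$
The supremum is over unions $A\subset\mathbb R^d$ of at most $k$ convex sets with $0<s(A)<\infty$, and over noises with $q(A)\ge g$. Examples of such unions are the region of a nearest-neighbor class with $k$ prototypes, and that of a decision-tree class with $k$ leaves.

**Corollary 1.** *For all $k,d\ge1$,*
$$\mathrm{Gain}_g(k,d)=\Theta_g\big(k+\sqrt{kL}\big).$$
*The lower bound holds with $q\in\mathcal Q_{\rm cs}$.*

*Proof.* The upper bound follows from Theorem 2, since $g\ge2g-1$ and $s(K_j)\le s(A)$.

For $d\ge d_0$ and $k\le\sqrt d$, apply Proposition 6 with $n=k$, all $t_j=1$, and $A=\bigcup_jQ_j$. A Gaussian that gives $A$ mass at least $1/2$ gives some $Q_j$ mass at least $1/(2k)$. Thus $s(A)\le3/\sqrt L$, and the gain is at least $c_g\sqrt{kL}$. For all other $k,d$ we have $\sqrt{kL}\le Ck$.

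It remains to obtain a gain of $c_gk$. Centered Gaussians on a ball show that the gain is at least one, so we may assume that $k$ is large in terms of $g$. Put
$$t=(2g-1)/4,\qquad\epsilon=t(1-g)/3,\qquad\theta=g-2\epsilon,$$
and let $D=\{z:\operatorname{dist}(z_1,\mathbb Z)\le\theta/2\}$. The periodization of the $\mathcal N(0,\sigma^2)$ density $\phi_\sigma$ differs from one by at most $\int|\phi_\sigma'|\le1/\sigma$. Hence
$$|\mathbb P(a+\sigma G\in D)-\theta|\le1/\sigma,\tag6$$
and so $s(D)\le1/\epsilon$.

Let $A$ consist of the slabs of $D$ centered at $-n,\dots,n$, where $n=\lfloor(k-1)/2\rfloor$. Put $\sigma=n\sqrt{\epsilon/2}$. For large $k$, Chebyshev's inequality and (6) give $\mathbb P(\sigma G\in A)\ge\theta-\epsilon$.

Take $q^0\in\mathcal Q_{\rm cs}$ supported in the central slab, and let $q=(1-t)\mathcal N(0,\sigma^2I)+tq^0$. Then
$$q(A)\ge(1-t)(g-3\epsilon)+t\ge g,\qquad\mathrm{TV}(q,q_\delta)\le t+\frac{|\delta|}{2\sigma}.$$
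Thus $r_q(g)\ge2t\sigma\ge c_gk$, while $s(A)\le1/\epsilon$. □

## 7 EXTENSION TO $l_p$ $(2<p<\infty)$

Define the $l_p$ certified radius by using $\|\delta\|_p$ in Definition 1. Anisotropic Gaussians can now help. Let $s_p(A)$ be the supremum of all $\sigma$ for which some nondegenerate $\mathcal N(a,\Sigma)$ gives $A$ mass at least $g$ and satisfies
$$\delta^T\Sigma^{-1}\delta\le\|\delta\|_p^2/\sigma^2\quad\text{for all }\delta.\tag7$$
Then $\Phi^{-1}(g)s_p(A)$ is the best Gaussian $l_p$ radius at score $g$.

**Corollary 2.** *For $2<p<\infty$, Theorems 2 and 3 and Corollary 1 hold for the $l_p$ radius, with $s_p$ in place of $s$. The constant in the upper bounds becomes $C_g\sqrt p$.*

*Proof. Upper bounds.* In Proposition 2, use $\mathcal B=\operatorname{conv}\{\delta\delta^T:\|\delta\|_p\le1\}$. The diagonal of each $B\in\mathcal B$ has $l_{p/2}$ norm at most one, so
$$\mathbb E\|B^{1/2}G\|_p^2\le(\mathbb E|G_1|^p)^{2/p}\le p.$$
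With $\Sigma=r^2B/(2p)$, the same proof gives $\nu(A)\ge\eta$ and $\delta^TJ\delta\le\|\delta\|_p^2/\rho^2$. Here $J=J(\nu)$ and $\rho=r\sqrt{\eta/(3p)}$.

The matrix $J$ is positive definite, since a density cannot be constant along a direction. The image of $\nu$ under $J^{1/2}$ has Fisher information $I$. Pulling Gaussians back under this map shows that $s(J^{1/2}K)\le s_p(K)/\rho$. The proof of Theorem 2 now applies.

*Lower bounds.* Let $d'$ be the largest power of two not exceeding $d$. Choose an orthonormal Hadamard basis $(u_i)$ of the first $d'$ coordinates, and put $\kappa=\|u_i\|_p=(d')^{1/p-1/2}$. Carry out the constructions of Section 6 in this basis. Leave the remaining coordinates unconstrained, and give them independent Gaussian noise of sufficiently large variance.

The projection of $\delta$ onto the first $d'$ coordinates has Euclidean norm at most $\|\delta\|_p/\kappa$. The total variation estimates therefore certify at least $\kappa/2$ times the previous radii.

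On the other hand, (7) gives $u_i^T\Sigma^{-1}u_i\le\kappa^2/\sigma^2$. So each Hadamard coordinate has variance at least $(\sigma/\kappa)^2$, even given all the other coordinates. The slab estimate and (6) then hold with $\sigma/\kappa$ in place of $\sigma$, and so does (5), by successive conditioning. All upper bounds on scales are thus multiplied by $\kappa$, which cancels in the ratios. □

## 8 LIMITATIONS

Our results concern additive noise and certificates that use only a fixed score $g$. The constants deteriorate as $g$ approaches $1/2$ or $1$, and we have not optimized them. We do not determine the sharp order for $p=\infty$.

In Corollary 1 the Gaussian may be centered anywhere, so the corollary compares the best radii achievable on a region. It is not a comparison at each input. The example with gain linear in $k$ also relies on both noises having to reach the same score. The example with gain $\sqrt{kL}$ for $k\le\sqrt d$ remains valid if the Gaussian may certify at any score in $(1/2,g]$.

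## 9 CONCLUSION

The enclosing-ball bounds of Wu et al. extend to arbitrary noise and arbitrary convex covers. At a fixed score, (4) is the best possible bound in terms of the Gaussian scales of the cells, up to a constant. The sizes add linearly, as in the classical plank theorem, with an additional square-sum term weighted by $\sqrt{\log 2d}$.

**Future work.** It remains to find the sharp dependence on the score and the sharp order for $l_\infty$. For $k\gg\log d$, it is also open how large the gain is when the Gaussian may use a lower score.

## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

T. Bang. A solution of the "plank problem". *Proc. AMS*, 1951.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $l_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

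J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 1998.

Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theoret. Probab.*, 1997.

V. Kadets. Coverings by convex bodies and inscribed balls. *Proc. AMS*, 2005.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

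A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. *Convex Geometric Analysis*, 1999.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

Y. Wu, A. Bojchevski, A. Kuvshinov, and S. Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.

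G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

*A quantitative reverse Hargé inequality and applications in convex geometry.* arXiv:2612.43060.

## APPENDIX: PROOF OF PROPOSITION 5

We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. We also use the Gaussian covariance identity (Houdré et al., 1998): for smooth $\varphi,\psi$ with bounded gradients and independent standard Gaussian vectors $\mathbf G,\mathbf G'$,
$$\operatorname{Cov}(\varphi(\mathbf G),\psi(\mathbf G))=\int_0^1\mathbb E\big\langle\nabla\varphi(t\mathbf G+\sqrt{1-t^2}\,\mathbf G'),\nabla\psi(\mathbf G)\big\rangle\,dt.\tag8$$

Let $P$ project onto $W$, and put $\ell=\mathbb EN(PG)$. Since $\mathbb EN(G)\le\ell+\beta$, it suffices to bound $\ell$. We may assume $W\ne\{0\}$.

**Step 1: a monotone map with small values of $N$.** Let $\hat x(y)=\mathbb E[X\mid X+G=y]$. Differentiating Bayes' formula gives $\nabla\hat x(y)=\operatorname{Cov}(X\mid X+G=y)$, which is bounded and positive semidefinite. With an independent standard Gaussian $G'$, define
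$$F(w)=\mathbb E\,\hat x\Big(X+\frac{w+G'}{\sqrt2}\Big)-\mathbb EX,\qquad\Gamma(w)=\nabla F(w).$$
Convexity gives $N(F(w))\le b$. Also $\mathbb EF(G)=0$, $\Gamma\succeq0$, and $\mathbb E\Gamma(G)=M/\sqrt2$.

The error $\zeta=\hat x(X+(G+G')/\sqrt2)-X$ has second moment matrix $M$, and $M=\mathbb E\operatorname{Cov}(G\mid X+G)\preceq I$. Independence and Gaussian integration by parts give
$$F(G)=\mathbb E[\zeta\mid G],\qquad\Gamma(G)=\mathbb E[\zeta G'^T\mid G].$$
By Jensen's and Bessel's inequalities, respectively,
$$\operatorname{Cov}F(G)\preceq I,\qquad\mathbb E\,\Gamma(G)^2\preceq M.\tag9$$

**Step 2: summing independent copies.** Let $n=\lceil16\log(5d)\rceil$ and take independent standard Gaussian vectors $G_1,\dots,G_n$. Put $S=\sum_jF(G_j)$. We have $N(S)\le nb$, and (9) gives $\mathbb E|\langle S,e_i\rangle|\le\sqrt n$. Thus
$$\mathbb EN(PS)\le nb+\sqrt n\,\beta.\tag{10}$$

View $\Gamma_j=P\Gamma(G_j)P$ and $M_W=PMP$ as operators on $W$. By (9), $\mathbb E\Gamma_j^2\preceq M_W$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
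$$\mathbb Ee^{-\Gamma_j/\sqrt2}\preceq I-M_W/4\preceq\tfrac78I .$$
For $Q=\sum_j\Gamma_j$, repeated use of Golden–Thompson gives $\mathbb E\operatorname{tr}e^{-Q/\sqrt2}\le de^{-n/8}$. By Markov's inequality, the event $\Omega=\{Q\succeq(n/16)I\}$ satisfies
$$\mathbb P(\Omega^c)\le de^{-n/16}\le1/5.\tag{11}$$

**Step 3: testing against the gradient of $N$.** Let $N_W$ be the restriction of $N$ to $W$. Its gradient exists almost everywhere and is bounded. It satisfies $\langle\nabla N_W(v),z\rangle\le N(z)$ for $z\in W$, with equality at $z=v$.

With $G''$ an independent standard Gaussian on $W$, define
$$H(u)=\mathbb E\,\nabla N_W\Big(\frac{u+G''}{\sqrt2}\Big),\qquad u\in W.$$
This is the gradient of a smooth convex function, so $\nabla H\succeq0$. Also $\langle H(u),z\rangle\le N(z)$ for $z\in W$. Integration by parts gives, for every $u$,
$$0\le\operatorname{tr}\nabla H(u)=\mathbb E\Big\langle\nabla N_W\Big(\frac{u+G''}{\sqrt2}\Big),G''\Big\rangle\le\ell.$$
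If $U$ is standard Gaussian on $W$, conditioning on $(U+G'')/\sqrt2$ in this formula shows that $\mathbb E\operatorname{tr}\nabla H(U)=\ell/\sqrt2$. By (11), whatever the dependence between $U$ and $\Omega$,
$$\mathbb E[1_\Omega\operatorname{tr}\nabla H(U)]\ge\ell/\sqrt2-\ell/5\ge\ell/2.\tag{12}$$

Now take $U=n^{-1/2}\sum_jPG_j$. Let $U_t=tU+\sqrt{1-t^2}\,U'$, where $U'$ is an independent standard Gaussian on $W$. Apply (8) with $\mathbf G=(G_1,\dots,G_n)$ to each pair of corresponding coordinates of $H(U)$ and $PS$. Using $\mathbb ES=0$, $Q\succeq0$ and (12), we obtain
$$\mathbb EN(PS)\ge\mathbb E\langle H(U),PS\rangle=\frac1{\sqrt n}\int_0^1\mathbb E\operatorname{tr}\big(\nabla H(U_t)\,Q\big)\,dt\ge\frac{\sqrt n}{32}\,\ell .$$
Together with (10), this gives $\ell\le32(b\sqrt n+\beta)$. Since $n\le CL$, the proposition follows. □
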